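# Graph Operations on Parity Games and the Limits of Parallel Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a parity game, two players move a token through a digraph whose vertices carry natural numbers, the priorities. An infinite play is decided by whether its largest recurring priority is even or odd.

Dittmann, Kreutzer and Tomescu [3] studied three operations on hereditary classes of parity games: the join, repeated pasting along vertices, and the addition of one vertex. Given a decomposition, each preserves solvability in polynomial time. This yields polynomial-time algorithms on biorientations of complete graphs, complete bipartite graphs, block graphs and block-cactus graphs. Polynomial-time algorithms for all parity games were announced in 2026 (see [2]), but a restricted class may still have smaller complexity. Since the general problem is P-hard, we ask which results of [3] can be improved to NC, that is, to polylogarithmic time on polynomially many processors.

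We show that, unless NC = P, two of the three operations admit no such improvement. Joins of two games without arcs are already P-complete, and adding one vertex can turn a hereditary class in NC into a P-hard class. Of the four graph classes above, complete bipartite graphs give a P-complete problem and the other three give problems in NC.

For hereditary classes without long induced paths we find the exact boundary. Let $\lambda(G)$ be the largest size of an independent set $Y$ of $G$ such that

- some path of $G$, not necessarily induced, contains all of $Y$, and
- any two vertices of $Y$ are connected by three internally disjoint paths.

For example, $\lambda=1$ on complete, block and block-cactus graphs, and $\lambda(K_{n,n})=n$ for $n\ge3$.

**Theorem 1.1.** *Let $\mathcal G$ be a class of undirected graphs. Consider parity games, with any number of priorities, on biorientations of members of $\mathcal G$.*

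1. *If $\lambda$ is bounded on $\mathcal G$, these games can be solved in NC.*
2. *If $\lambda$ is unbounded on $\mathcal G$, and $\mathcal G$ is hereditary and excludes some path as an induced subgraph, then solving these games is P-hard.*

Our proofs do not use the announced general algorithms.

Parallel algorithms were known for bounded tree-width (NC² by Fearnley and Schewe [4], LogCFL by Ganardi [8]), for bounded directed clique-width with a given expression (LogCFL [8]), and for bounded tree-depth (AC⁰ by Staniszewski [15]). None of these classes contains all tournaments. Gajarský et al. [6] gave sequential algorithms for games close to tournaments. Our lower bound for the join also shows that, unless NC = P, directed clique-width in [8] cannot be replaced by the clique-width of the underlying graph.

## 2 Preliminaries

A *graph* is finite, simple and undirected. A *biorientation* replaces each edge by one or both of its arcs, and an *orientation* by exactly one. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. The *join* of two graphs is their disjoint union with all edges between them added. A *complete split graph* is the join of a complete and an edgeless graph. A *block* is a maximal 2-connected subgraph, a bridge or an isolated vertex.

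In a tree decomposition, the intersections of adjacent bags are the *adhesion sets*, and their largest size is the *adhesion*. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets made into a clique.

All reductions use logarithmic space, and inputs are promised to belong to the class in question. Reachability and blocks are computable in NC. Besides Ramsey's theorem we need three known results.

**Theorem 2.1 (Galvin, Rival, Sands [7]).** *For all $t$ and $a$, every graph with a sufficiently long path contains an induced path on $t$ vertices or a subgraph $K_{a,a}$.*

**Theorem 2.2 (Tutte [16]; see [5] for the algorithm).** *Given a graph $G$, one can compute in NC a tree decomposition of adhesion at most 2 in which each torso is 3-connected, is a cycle, or has at most two vertices. Moreover, $G$ contains a subdivision of each torso with the bag as its set of branch vertices.*

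**Theorem 2.3 ([14, 17]).** *Suppose a list of inference rules with at most two premises each is given, and every derivable statement has a derivation tree of polynomial size. Then the derivable statements can be computed in NC.*

## 3 Parity Games

### 3.1 Basic Definitions

We use the notation of [3]. A *parity game* $P=(V,V_\circ,V_\square,E,\Omega)$ consists of a digraph $(V,E)$, a partition $V=V_\circ\cup V_\square$, and priorities $\Omega:V\to\mathbb N$. Player $i\in\{\circ,\square\}$ owns $V_i$ and chooses the next arc there. The opponent of $i$ is $\bar i$. A *dead end* is a vertex without outgoing arcs, and its owner loses there.

Even numbers are *good* for $\circ$ and odd numbers are good for $\square$. An infinite play is won by the player for whom its largest recurring priority is good. From each vertex, one player has a positional winning strategy [18]. To *solve* a game is to find this player for every vertex. We write $P\setminus Z$ for the game with the vertex set $Z$ deleted.

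### 3.2 Attacks and Retreats

The usual reduction from circuit evaluation uses the circuit itself as the arena. In a dense graph we must also orient all the other edges, and each of them gives a player a new move. The next lemma lets us control these moves.

**Definition 3.1.** *A game is* adverse *if the priority of every vertex is good for the opponent of its owner. In such a game, consider a directed path $v=v_0,\dots,v_r,w$ with $r\ge0$, $v_0,\dots,v_r\in V_i$ and $w\in V_{\bar i}$.*

- *The path is an* attack *from $v$ if $\Omega(w)>\Omega(v_j)$ for all $j$.*
- *A vertex is* strong *if some attack from it ends at a weak vertex, and* weak *otherwise. This is a definition by downward induction on the priority.*
- *The path is a* retreat *from $v$ if $w$ is weak and $\Omega(v_j)\le\Omega(v)$ for all $j$.*

**Lemma 3.2.** *If every weak vertex of Player $i$ in an adverse game has a retreat, then Player $i$ wins from every vertex.*

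*Proof.* Whenever the token starts in or enters $V_i$, say at $v$, Player $i$ follows an attack to a weak vertex if $v$ is strong, and a retreat if $v$ is weak. Split a resulting play into maximal *runs* of vertices with the same owner. Every run of Player $i$ is finite and is followed by a weak vertex. If there is a last run, it belongs to the opponent, who is then stuck or sees only priorities good for $i$.

Otherwise consider any run of Player $i$ except the first, and let $v$ be its first vertex. If $v$ is strong, the vertex after the run has a larger priority than the whole run. If $v$ is weak, then $\Omega(v)$ is the largest priority in the run, and the preceding run contains a larger one. Indeed, if it did not, that run followed by $v$ would contain an attack from a weak vertex to a weak vertex.

So the largest recurring priority belongs to a vertex of the opponent, and is good for $i$. □

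### 3.3 Circuits

A *circuit* is a sequence $g_0,\dots,g_N$ of AND and OR gates. If $h$ is an input of $g$, we call $(g,h)$ a *wire* leaving $g$ and entering $h$. We require that $h$ comes later than $g$ and has the other type. An AND gate without inputs is true, and an OR gate without inputs is false. The output $g_0$ is an AND gate whose only input is $g_1$. Evaluating such circuits is P-complete, since any monotone circuit [9] can be made alternating by inserting gates with one input.

OR gates are owned by $\circ$ and AND gates by $\square$. A gate is *won* if it is a true OR gate or a false AND gate. Thus a gate is won exactly when one of its inputs is not won.

A game *represents* a circuit if Player $\circ$ wins everywhere when the output is true, and Player $\square$ wins everywhere when it is false.

## 4 The Join of Two Games

**Theorem 4.1.** *Solving parity games is P-complete on orientations of complete bipartite graphs, and on orientations of complete split graphs. This holds even if each side of the join belongs to one player and one player wins everywhere.*

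*Proof.* Membership in P follows from [3, Corollary 4.5 and Theorem 4.10].

For hardness, take the gates of a circuit as vertices. Give them strictly increasing priorities, odd for OR gates and even for AND gates. Each wire becomes an arc. Every other pair of an AND gate and an OR gate is joined by an arc directed *downwards*, from the larger priority to the smaller. This is an adverse game on an orientation of a complete bipartite graph.

The attacks are exactly the wires. By downward induction, a gate is strong exactly when it is won. No wire joins two weak gates, so two weak gates of different types are joined by a downward arc.

If the output is true, then $g_0$ is weak and every weak OR gate has an arc to $g_0$. If it is false, then $g_0$ is strong, $g_1$ is weak, and every weak AND gate has an arc to $g_1$. These arcs are retreats, so the game represents the circuit by Lemma 3.2.

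For complete split graphs, first replace the AND gates other than $g_0$ by copies: each OR gate gets private copies of its inputs, placed directly after it. Build the game as before, and add all downward arcs between OR gates. An attack from an OR gate $a$ now descends to an OR gate $a'$ and then follows a wire $(a',b)$ with $\Omega(a')\le\Omega(a)<\Omega(b)$. No OR gate lies strictly between $a'$ and $b$, so $a'=a$. The attacks are again the wires, and the same proof applies. □

Together with Theorem 1.1(1), proved in Section 7, this settles the join of graph classes.

**Corollary 4.2.** *Let $\mathcal A$ and $\mathcal B$ be hereditary classes, each containing arbitrarily large graphs. Parity games on orientations of joins of a graph in $\mathcal A$ with a graph in $\mathcal B$ are in NC if both classes have bounded independence number. Otherwise they are P-hard.*

*Proof.* In the first case the joins have bounded independence number, hence bounded $\lambda$. Otherwise one class contains all edgeless graphs. By Ramsey's theorem, the other contains all edgeless or all complete graphs, and Theorem 4.1 applies. □

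The construction also gives an unconditional bound. Take vertices with priorities $0,\dots,2n-1$, the odd ones owned by $\circ$ and the even ones by $\square$. For each $a\in V_\circ$ and $b\in V_\square$, a Boolean variable selects the arc $(a,b)$ if it is true, and $(b,a)$ otherwise. Let $f_n$ be the monotone function saying that $\circ$ wins from the vertex of priority 0.

**Corollary 4.3.** *Monotone circuits of fan-in two for $f_n$ have depth $n^{\Omega(1)}$.*

*Proof.* Raz and McKenzie [13] gave functions of $m$ variables that have monotone circuits of polynomial size but need monotone depth $m^{\Omega(1)}$. In such a circuit, replace each variable by an OR gate that has a wire to an input-free AND gate exactly when the variable is true. Insert unused gates so that the types alternate along the sequence. The first construction in Theorem 4.1 then exhibits the function as a restriction of $f_n$, for any $n$ above a polynomial in $m$. □

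## 5 Adding a Single Vertex

**Definition 5.1.** *An* $n$-ear graph *consists of disjoint cliques $U=\{u_1,\dots,u_n\}$ and $U'=\{u'_1,\dots,u'_n\}$, arbitrary edges between them, and further vertices $x_1,\dots,x_n$, where $x_j$ is adjacent to exactly $u_j$ and $u'_j$. For a graph $H$, let $H+z$ be $H$ with a new vertex $z$ adjacent to all others.*

Every ear graph has $\lambda\le2$, because the vertices $x_j$ have degree two.

**Theorem 5.2.** *Given a circuit with $n$ wires and any $n$-ear graph $H$, one can compute in logarithmic space an adverse game on an orientation of $H+z$ that represents the circuit.*

*Proof.* Give $U$ to Player $\circ$, and $U'\cup\{z\}$ to Player $\square$. Index the vertices $x_j$ by the wires. For a wire $e=(g,h)$, name the two neighbours of $x_e$ in $H$ so that $p_e$ has the same owner as $g$, and $q_e$ the same owner as $h$. Give $x_e$ to the owner of $h$.

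Assign distinct adverse priorities, increasing in the following order. First comes $z$. Then, for each gate $g$ in turn, come

1. the vertices $p_e$ for the wires $e$ leaving $g$,
2. the vertices $q_e$ for the wires $e$ entering $g$,
3. the vertices $x_e$ for the wires $e$ leaving $g$.

Thus $\Omega(p_e)<\Omega(x_e)<\Omega(q_e)$. With $e_0=(g_0,g_1)$, the three lowest vertices are $z,p_{e_0},x_{e_0}$. Use the upward arcs $(p_e,x_e)$ and $(x_e,q_e)$ for all $e$, and the upward arc $(z,x_{e_0})$. Direct every other edge downwards.

We claim that for each wire $e=(g,h)$, each of $x_e$ and $q_e$ is strong exactly when $h$ is won.

Consider an attack from $q_e$. Every arc entering a vertex $x_f$ changes the owner, so the attack descends until its last arc. That arc goes upwards and changes the owner. It is not $(z,x_{e_0})$, since $x_{e_0}$ lies below $q_e$. Hence it is an arc $(p_f,x_f)$ with $\Omega(p_f)<\Omega(q_e)<\Omega(x_f)$, which means that $f$ leaves $h$. Conversely, $q_e,p_f,x_f$ is an attack for every wire $f$ leaving $h$. So $q_e$ is strong exactly when $x_f$ is weak for some such $f$.

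An attack from $x_e$ cannot use the arc to $z$, as it would end at $z$ or $x_{e_0}$, and neither lies above $x_e$. So the attacks from $x_e$ consist of $x_e$ followed by an attack from $q_e$. The claim follows by downward induction on $h$.

If the output is true, then $x_{e_0}$ is strong and $z$ is weak. Every weak vertex of $\circ$ retreats along its arc to $z$. If the output is false, then $x_{e_0}$ is weak, and every vertex of $\square$ has a retreat through $z$ to $x_{e_0}$. Lemma 3.2 completes the proof. □

**Corollary 5.3.** *There is a hereditary class of games solvable in NC such that solving its extensions by one specified vertex is P-hard.*

*Proof.* Take the games on biorientations of graphs with $\lambda\le2$, and apply Theorems 1.1(1) and 5.2. □

## 6 Classes Without Long Induced Paths

We now show that one of our constructions applies to every class in Theorem 1.1(2).

Call a sequence $T_1,T_2,\dots$ of vertex tuples of equal length *homogeneous* if, for $j\le j'$, equality and adjacency between entry $a$ of $T_j$ and entry $b$ of $T_{j'}$ depend only on $a$, $b$ and on whether $j=j'$. This finite information is the *pattern* of the sequence. By Ramsey's theorem, a long sequence of tuples of bounded length has a long homogeneous subsequence.

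*Proof of Theorem 1.1(2).* Let $\mathcal G$ exclude the induced path on $t$ vertices. If it contains all complete bipartite graphs or all complete split graphs, Theorem 4.1 applies. Otherwise Ramsey's theorem gives a number $s$ such that

$$\text{no independent set of size } s \text{ in a graph of } \mathcal G \text{ has } s \text{ common neighbours.}\tag{1}$$

By (1), a side of a large complete bipartite subgraph has no independent set of size $s$, so it contains a large clique. Hence, by Theorem 2.1, the vertex set of any long path in a graph of $\mathcal G$ contains a large clique.

Take $G\in\mathcal G$ and a large set $Y$ as in the definition of $\lambda$. Below, "many" means a number that tends to infinity with $|Y|$.

**Step 1: short paths between two cliques.** Let $W$ be a path containing $Y$ with both ends in $Y$. Replace each segment between consecutive vertices of $Y$ by an induced path on a subset of its vertices. Now any $t$ consecutive vertices of $W$ include a vertex of $Y$.

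The vertex set of $W$ contains a large clique. Select every $(t+1)$-th vertex of this clique along $W$, and group the selected vertices into consecutive pairs. This gives many disjoint subpaths $Q_j$, each with both ends in the clique and an interior vertex $y_j\in Y$. Shortening $Q_j$ on each side of $y_j$, we may assume that it has fewer than $2t$ vertices.

Pass to a homogeneous subsequence in which $y_j$ always has the same position. The vertices in any one position form a clique or an independent set. The first and last positions give cliques, and the position of $y_j$ gives an independent set. Cut the paths at the nearest clique position on each side of $y_j$, and call the new ends $u_j$ and $u'_j$. Every interior position now gives an independent set.

No interior vertex of $Q_j$ has a neighbour on another path $Q_{j'}$. Otherwise, by homogeneity, the vertices in one interior position on $s$ of the paths would have common neighbours on $s$ other paths, contrary to (1).

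**Step 2: a third connection.** Set aside one path $Q_0$. For each remaining $j$, one of three internally disjoint paths from $y_j$ to $y_0$ avoids $u_j$ and $u'_j$. Shorten it to an induced path, and let $R_j$ be its part after its last vertex on $Q_j$. Then $R_j$ has fewer than $t$ vertices, avoids $Q_j$, starts at a neighbour of the interior of $Q_j$, and ends at $y_0$.

Pass to a subsequence in which the concatenated tuples $Q_jR_j$ are homogeneous. Then $R_j$ avoids every $Q_{j'}$. Otherwise homogeneity would put a vertex of the first or the last path $R_j$ on two of the disjoint paths $Q_{j'}$.

There are finitely many choices for the pattern and the length of $Q_j$, so one choice occurs for arbitrarily long sequences. Fix it. By heredity, the graph $G_m$ induced by $m$ such tuples belongs to $\mathcal G$ for every $m$. The pattern allows us to construct $G_m$ in space $O(\log m)$.

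**Step 3: the reduction.** Given a circuit with $n$ wires, partition $G_{2n}$ into the following connected sets:

- $\{u_j,u_{n+j}\}$, $\{u'_j,u'_{n+j}\}$ and the interior of $Q_j$, for each $j\le n$;
- the union $Z$ of all paths $R_j$ and the interiors of $Q_{n+1},\dots,Q_{2n}$.

The set $Z$ has an edge to every other set. By Step 1, contracting the sets gives $H+z$ for an $n$-ear graph $H$. Take the game on $H+z$ from Theorem 5.2. Give each vertex of $G_{2n}$ the owner and priority of its set. Use both arcs on edges inside a set, and direct the other edges as in the contracted game.

The winner of the contracted game wins this game everywhere. Inside one of their own sets, they walk to an arc realising their next move. An opponent who stays in one set forever loses, because the game is adverse. So the new game represents the circuit. □

## 7 Pasting and Parallel Algorithms

This section proves Theorem 1.1(1). We show that the torsos of a graph with bounded $\lambda$ arise from graphs of bounded independence number by boundedly many rounds of pasting and adding a vertex. We then solve games along this decomposition.

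### 7.1 Decomposing the Graph

A *marked graph* is a graph in which some edges are designated *solid*. A vertex set is *free* if it contains no solid edge. In a torso, the edges added on adhesion sets are not solid.

**Definition 7.1.** *Fix $k\ge1$. Let $\mathcal D_0$ be the class of marked graphs with no free set of size $k+1$. Let $\mathcal D_{r+1}$ be the class of marked graphs in which every block $B$ has a vertex $v$ with $B-v\in\mathcal D_r$. The* depth *of $H$ is the least $r$ with $H\in\mathcal D_r$.*

This is the 2-treedepth of Huynh et al. [10] with a different base class. A related independence version of tree-depth appears in [1].

By induction, each $\mathcal D_r$ is closed under induced subgraphs, is contained in $\mathcal D_{r+1}$, and is recognisable in NC. It follows that deleting a vertex lowers the depth by at most one, and that a graph of depth $r\ge1$ has a block of depth at least $r-1$. A block of depth at least 2 is 2-connected.

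**Lemma 7.2.** *Let $\ell\ge1$ and $k=\ell^{\ell+1}$. If no path of a marked graph $H$ contains a free set of size $\ell+1$, then $H$ has depth at most $8\ell^3+1$.*

*Proof.* Induced paths of $H$ have at most $2\ell$ vertices. A shortest cycle through two given vertices consists of these vertices and at most two induced paths. So in a 2-connected induced subgraph, any two vertices lie on a cycle with at most $4\ell+2$ vertices.

*Claim.* Let $r\ge2$, and let $H'$ be an induced subgraph of depth at least $r+8\ell^2$. Then $H'$ has a set $S$ of at most $\ell$ vertices such that $H'-S$ has an induced subgraph of depth at least $r$ in which every vertex has a solid edge to $S$.

For $j=0,1,\dots$ we construct inside $H'$

- a 2-connected induced subgraph $B_j$ of depth at least $r+(\ell-j)(4\ell+3)$,
- a path $W_j$ that meets $B_j$ exactly in its last vertex $w_j$,
- a free set $S_j$ of $j$ vertices of $W_j-w_j$.

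Start with a deepest block $B_0$ of $H'$ and a one-vertex path in it. This is possible because $8\ell^2-1\ge\ell(4\ell+3)$.

If every vertex of $B_j$ has a solid edge to $S_j$, the claim holds. Otherwise let $v\in B_j$ have no such edge. We can extend $W_j$ to $v$ inside $B_j$, so $j<\ell$. Take a cycle $C$ of $B_j$ through $w_j$ and $v$ with at most $4\ell+2$ vertices. Let $B_{j+1}$ be a deepest block of $B_j-C$. It has the required depth.

Since $B_j-w_j$ is connected, it has a shortest path from $C-w_j$ to $B_{j+1}$, starting at $c$, say. One of the two paths in $C$ from $w_j$ to $c$ contains $v$. Extend $W_j$ along it and then on to $B_{j+1}$, and put $S_{j+1}=S_j\cup\{v\}$. The construction stops with $j\le\ell$, which proves the claim.

Now suppose that $H$ has depth at least $8\ell^3+2$. Applying the claim $\ell$ times gives $\ell$ disjoint sets of size at most $\ell$, and outside them a subgraph not in $\mathcal D_0$ whose vertices all have a neighbour in each set. This subgraph has a free set of size $\ell^{\ell+1}+1$. By the pigeonhole principle, $\ell+1$ of its members have $\ell$ common neighbours. They therefore lie on a path, a contradiction. □

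**Corollary 7.3.** *Let $\lambda(G)\le\ell$ and $k=\ell^{\ell+1}$, and let all edges of $G$ be solid. Then every torso given by Theorem 2.2 belongs to $\mathcal D_{8\ell^3+1}$.*

*Proof.* Cycles and graphs on at most two vertices lie in $\mathcal D_2$. Consider a free set on a path of a 3-connected torso. It is independent in $G$. Using the subdivision of the torso in $G$, we see that it satisfies both conditions in the definition of $\lambda(G)$. So it has at most $\ell$ vertices, and Lemma 7.2 applies. □

### 7.2 Games of Bounded Independence Number

Corollary 5.3 shows that solvability in NC is too weak an induction hypothesis. We therefore solve more general games.

An *extended game* may have loops and parallel arcs. Each arc $e=(u,v)$ has a priority $\pi(e)\ge\max\{\Omega(u),\Omega(v)\}$, and infinite plays are decided by the arc priorities. An arc is *plain* if equality holds. An ordinary game is equivalent to the extended game in which all its arcs are plain.

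We let $n=|V|$, and let $d$ be an even number with $\Omega<d$ and $\pi\le d$. After renumbering the priorities, $d$ is linear in the size of the game.

**Lemma 7.4.** *Fix $k$. Extended games in which any $k+1$ vertices include two joined by a plain arc can be solved in NC.*

*Proof.* We express the recursion of McNaughton and Zielonka (see [18]) as inference rules on polynomially many subgames.

For $-1\le p\le d$, let $V^p=\{v\mid\Omega(v)\le p\}$. For $S\subseteq V^p$, let $P(S,p)$ be the game on $S$ with the arcs of priority at most $p$. Let $D_i^p$ be the digraph of $P(V^p\cap V_i,p)$. Call $(S,p)$ *convex* if, for both players $i$, every walk in $D_i^p$ with both ends in $S$ stays in $S$.

For a convex pair, choose one vertex from each source component and one from each sink component among the strong components of $D_i^p[S\cap V_i]$. Plain arcs within $V^p$ have priority at most $p$, so each of the two chosen sets has at most $k$ vertices. The set $S\cap V_i$ consists of all vertices on walks in $D_i^p$ from the first set to the second. Hence there are $O(dn^{4k})$ convex pairs, and they can be listed in NC.

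If $(S,p)$ is convex, the following are immediate.

- (C1) The pair $(S\cap V^{p-1},p-1)$ is convex, for $p\ge0$.
- (C2) Let $X\subseteq S$. If each $X\cap V_i$ is closed under predecessors or closed under successors in $D_i^p[S\cap V_i]$, then $(X,p)$ and $(S\setminus X,p)$ are convex. This applies in particular to the winning regions of $P(S,p)$.

Within $P(S,p)$, let $\mathrm{cl}_i(X)$ be the least superset of $X$ that contains every vertex of $V_i$ with an arc into it. Let $A_i(S,p)$ be the statement that Player $i$ wins everywhere in $P(S,p)$. We use the following rules on convex pairs.

- (R0) $A_i(\emptyset,p)$ holds.
- (R1) Let $v\in V_{\bar i}$ be a dead end of $P(S,p)$. From $A_i(S\setminus\mathrm{cl}_i(\{v\}),p)$ infer $A_i(S,p)$.
- (R2) Let $p\ge0$ be good for $i$, and let $P(S,p)$ have no dead ends. Let $T$ be the set of vertices of $V_i$ with an outgoing arc of priority $p$ in $P(S,p)$, and put $S'=(S\setminus\mathrm{cl}_i(T))\cap V^{p-1}$. From $A_i(S',p-1)$ infer $A_i(S,p)$.
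- (R3) Let $\emptyset\ne X\subseteq S\cap V^{p-1}$, and let every arc of $P(S,p)$ with tail in $X\cap V_{\bar i}$ be an arc of $P(X,p-1)$. From $A_i(X,p-1)$ and $A_i(S\setminus\mathrm{cl}_i(X),p)$ infer $A_i(S,p)$.

*The rules are sound.* In (R1) and (R3), Player $i$ wins on the removed closure. Elsewhere they follow the strategy given by the last premise, unless the opponent enters that closure. In (R2), Player $i$ forces an arc of priority $p$ from $\mathrm{cl}_i(T)$ and follows the given strategy on $S'$. Every arc leaving a vertex of $S\setminus V^{p-1}$ has priority $p$. So a play either sees $p$ infinitely often or eventually stays in $P(S',p-1)$.

*The rules are complete.* Let $(S,p)$ be convex with $S\neq\emptyset$, and let $A_i(S,p)$ be true. We find a rule whose premises are true and convex. Every statement $A_i(S\setminus\mathrm{cl}_i(X),p)$ is true, because Player $i$ has no arc from outside the closure into it. Convexity of all pairs below follows from (C1) and (C2).

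If there is a dead end, it belongs to $\bar i$ and (R1) applies. Otherwise let $h$ be the player for whom $p$ is good, and define $T$ and $S'$ as in (R2) for $h$. Let $X$ be the winning region of $\bar h$ in $P(S',p-1)$. An arc of $P(S,p)$ with tail in $X\cap V_h$ has priority below $p$ and does not enter $\mathrm{cl}_h(T)$. It is therefore an arc of $P(S',p-1)$, and so of $P(X,p-1)$. In particular, $\bar h$ wins on $X$ in $P(S,p)$.

If $h=i$, it follows that $X=\emptyset$, and (R2) applies. If $h=\bar i$, then $X\ne\emptyset$ by the soundness of (R2), and (R3) applies.

The number $|S|+p$ decreases from a conclusion to each premise, so the derivation has $O(n+d)$ levels. The sets on one level are pairwise disjoint, so it has size $O(n(n+d))$. By Theorem 2.3, all true statements about convex pairs can be computed in NC.

Finally, the winning regions form the unique partition $(X_\circ,X_\square)$ of $V$ such that, for both $i$, the pair $(X_i,d)$ is convex, $A_i(X_i,d)$ holds, and Player $\bar i$ has no arc leaving $X_i$. We test all candidates in parallel. □

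### 7.3 Shortcuts

Summarising part of a game by the priorities seen on the way to a separator is an idea of Obdržálek [12], also used in [4]. We need the case of two vertices.

Let $x\ne y$ be vertices of an extended game $P$, and let $F$ be a set of arcs leaving $x$. For $m\in\mathbb N$, the game $\Gamma_m$ starts at $x$, whose owner must choose an arc of $F$ and loses if there is none. It stops when the token next reaches $x$ or $y$. Let $q$ be the largest arc priority seen. A stop at $x$ is decided by the parity of $q$, and a stop at $y$ by that of $\max\{m,q\}$. Other plays are decided as usual. Like the variants used below, this game is $\omega$-regular and hence determined. The *profile* of $F$ is the set of all $m$ for which $\circ$ wins $\Gamma_m$.

Obtain $P_m$ from $P$ as follows. Delete the arcs leaving $y$, and those leaving $x$ outside $F$. Redirect each arc entering $y$ to $x$, raising its priority to $\max\{m,\Omega(x)\}$ if it is smaller, and delete $y$. The winner of $\Gamma_m$ wins $P_m$ from $x$ by repeating their strategy, since each completed round has a largest priority that is good for them. For $m\ge d$ only the parity of $m$ matters. So solving $P_0,\dots,P_{d+1}$ determines the profile.

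**Lemma 7.5.** *The profile of $F$ is also the profile of a* shortcut*, which is one of the following: no arc, a loop at $x$ that is good for its owner, or one arc $(x,y)$. The shortcut has priority at most $d$. Replacing $F$ by it does not change the winner at any vertex.*

*Proof.* Order $\mathbb N$ by $\cdots\prec3\prec1\prec0\prec2\prec4\prec\cdots$. For each $q$, the set $I_q=\{m\mid\max\{m,q\}\text{ is even}\}$ is upward closed. Hence so is the profile. The profiles $\emptyset$ and $\mathbb N$ are realised by no arc and by a loop of priority $d-1$ or $d$, in an order depending on the owner of $x$.

Any other profile contains $d$ and no odd number above $d$. So it has a $\prec$-least element $\mu\le d$. It equals $I_c$, where $c=\mu+1$ for odd $\mu$ and $c=\max\{\mu-1,0\}$ for even $\mu$. Put $\omega=\max\{\Omega(x),\Omega(y)\}$. Every walk from $x$ to $y$ sees a priority at least $\omega$, so $m$ is in the profile exactly when $\max\{m,\omega\}$ is. Thus an arc $(x,y)$ of priority $\max\{c,\omega\}\le d$ has the same profile.

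For the last assertion, note that only the first move of $\Gamma_m$ uses an arc leaving $x$. So the replacement preserves the profile of the set of *all* arcs leaving $x$. Let $\Delta_m$ be the game that starts at $x$ and stops only at $y$, where it is decided by the maximum of $m$ and all priorities seen. By repetition, the winner of $\Gamma_m$ for the set of all arcs leaving $x$ also wins $\Delta_m$. So the winner of each $\Delta_m$ is unchanged.

By repetition again, the winner at $y$ is the winner of the game that starts at $y$ and stops on its first return, where it is decided by the largest priority seen. This game is unaffected until it reaches $x$, and then it continues as some $\Delta_m$. So the winner at $y$ is unchanged. The winner at $x$ is the winner of $\Delta_m$, where $m\ge d$ is good for the winner at $y$, so it too is unchanged. Only arcs leaving $x$ were altered, so all other winners are unchanged. □

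### 7.4 Pasting Games and Adding Vertices

An extended game is *on* a marked graph $H$ if its vertex set is $V(H)$, each arc is a loop or lies on an edge of $H$, and each solid edge carries a plain arc. For fixed $k$, let $\Pi(r)$ be the following statement.

> For every fixed $a$, there is an NC algorithm that solves an extended game $P$, given a set $Z$ of at most $a$ vertices and $H\in\mathcal D_r$ such that $P\setminus Z$ is on $H$.

**Lemma 7.6.** *Assume $\Pi(r)$. Extended games on a marked graph can be solved in NC, given a tree decomposition of adhesion at most 2 in which each torso belongs to $\mathcal D_r$ after deleting at most two vertices.*

*Proof.* We treat all starting vertices in parallel. Root the decomposition at a bag containing the starting vertex. Assign each arc to the highest bag containing its ends.

Let $B$ be a leaf bag other than the root, and let $x,y$ be the vertices it shares with its parent. If there are fewer than two, use new isolated vertices for the missing ones. Apply Lemma 7.5 to the arcs assigned to $B$ that leave $x$, and then to those that leave $y$. The relevant games $\Gamma_m$ stay inside $B$. Afterwards $B\setminus\{x,y\}$ is unreachable from the rest, so we delete it and assign the two shortcuts to the parent. We call this pair of shortcuts the *summary* of $B$. Repeating the process leaves a game on the root bag.

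When a bag is processed, it still has all original arcs between its vertices other than $x,y$. Its additional arcs are loops or lie within adhesion sets. So each game that we must solve becomes a game on a member of $\mathcal D_r$ after deleting at most four vertices, which can be found by exhaustive search. By $\Pi(r)$, the summary of a bag is computable in NC from any choice of summaries for its children.

There are at most $(d+3)^2$ possible summaries for each bag, so a standard form of tree contraction (cf. [11]) applies. Split the tree into paths by linking each inner node to a child with a largest subtree. Once the summaries hanging off a path are known, tabulate for each inner node on it the summary as a function of the summary of its linked child. Then compose these tables in parallel. Every root-to-leaf path meets logarithmically many of the paths, so logarithmically many rounds suffice. □

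**Theorem 7.7.** *For all fixed $k$ and $r$, the statement $\Pi(r)$ holds.*

*Proof.* For $r=0$, apply Lemma 7.4 with $k+a$ in place of $k$. Now assume $\Pi(r)$. We prove $\Pi(r+1)$ by induction on $a$.

For $a\le1$ we may assume that $Z=\{z\}$, adding an isolated vertex if necessary. Join $z$ to all of $H\in\mathcal D_{r+1}$ by edges that are not solid. The blocks of $H$, each together with $z$, are the bags of a tree decomposition of adhesion at most 2. Each torso belongs to $\mathcal D_r$ after deleting $z$ and one more vertex, so Lemma 7.6 applies.

Otherwise choose distinct $x,y\in Z$, and let $F$ be the set of all arcs leaving $x$. The games $P_0,\dots,P_{d+1}$ need only the exceptional set $Z\setminus\{y\}$. Solve them in parallel and replace $F$ by its shortcut. We can now eliminate $x$.

- If the shortcut is an arc $(x,y)$ of priority $c$, then $x$ and $y$ have the same winner. Redirect each arc $e$ entering $x$ to $y$, with priority $\max\{\pi(e),c\}$.
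- Otherwise the winner $i$ at $x$ is known. Replace each arc $(v,x)$ with $v\ne x$ by a loop at $v$ of priority $d-1$ or $d$, whichever is good for $i$.

In both cases, deleting $x$ then preserves all other winners. The remaining game needs only the exceptional set $Z\setminus\{x\}$.

As $r$ and $a$ are fixed, the NC algorithms are nested to constant depth. □

*Proof of Theorem 1.1(1).* View a game on a biorientation of $G$ as an extended game on $G$, with all arcs plain and all edges solid. Compute the decomposition of Theorem 2.2. By Corollary 7.3 and Theorem 7.7, Lemma 7.6 applies to it. □

## 8 Conclusions

We determined which of the graph classes treated in [3] admit NC algorithms, assuming NC ≠ P. Complete, block and block-cactus graphs do, and complete bipartite graphs do not. The games obtained by substituting single-player games into a tree, proposed at the end of [3], are P-complete already when the tree is a single edge. Among hereditary classes that exclude an induced path, bounded $\lambda$ separates NC from P-hardness.

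The excluded path cannot be dropped from Theorem 1.1(2) unless NC = P. Wheels have unbounded $\lambda$ but tree-width three, so games on their induced subgraphs are in NC [4]. We leave open where the boundary lies for classes with long induced paths. Also, the reduction in Section 6 uses pairs of opposite arcs, whereas Theorems 4.1 and 5.2 do not. We do not know whether the full dichotomy holds for orientations.

## References

1. Choi, M., Hilaire, C., Milanič, M., Wiederrecht, S.: Excluding an induced wheel minor in graphs without large induced stars. arXiv:2506.08829 (2025)
2. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)
3. Dittmann, C., Kreutzer, S., Tomescu, A.I.: Graph operations on parity games and polynomial-time algorithms. arXiv:1208.1640 (2012)
4. Fearnley, J., Schewe, S.: Time and parallelizability results for parity games with bounded tree and DAG width. Log. Methods Comput. Sci. 9(2:6) (2013)
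5. Fussell, D., Ramachandran, V., Thurimella, R.: Finding triconnected components by local replacement. SIAM J. Comput. 22(3) (1993)
6. Gajarský, J., Lampis, M., Makino, K., Mitsou, V., Ordyniak, S.: Parameterized algorithms for parity games. In: MFCS (2015)
7. Galvin, F., Rival, I., Sands, B.: A Ramsey-type theorem for traceable graphs. J. Combin. Theory Ser. B 33 (1982)
8. Ganardi, M.: Parity games of bounded tree- and clique-width. In: FoSSaCS (2015)
9. Goldschlager, L.M.: The monotone and planar circuit value problems are log space complete for P. SIGACT News 9(2) (1977)
10. Huynh, T., Joret, G., Micek, P., Seweryn, M.T., Wollan, P.: Excluding a ladder. Combinatorica 42 (2022)
11. Miller, G.L., Reif, J.H.: Parallel tree contraction and its application. In: FOCS (1985)
12. Obdržálek, J.: Fast mu-calculus model checking when tree-width is bounded. In: CAV (2003)
13. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19 (1999)
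14. Ruzzo, W.L.: Tree-size bounded alternation. J. Comput. System Sci. 21 (1980)
15. Staniszewski, K.: Parity games of bounded tree-depth. In: CSL. LIPIcs, vol. 252, 33:1–33:20 (2023)
16. Tutte, W.T.: Connectivity in Graphs. University of Toronto Press (1966)
17. Ullman, J.D., Van Gelder, A.: Parallel complexity of logical query programs. Algorithmica 3 (1988)
18. Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoret. Comput. Sci. 200 (1998)
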